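\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pc}{P_{\mathrm{c}}(\R^{2d})}
\newcommand{\Pac}{P^{\mathrm{ac}}_{\mathrm{c}}(\R^{2d})}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}

\title{Approximate alignment of kinetic cooperative systems\\
by sparse control: a short proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kinetic cooperative system describes a crowd in which every agent pulls the
velocities of the others towards its own. For Lipschitz interactions and
compactly supported, absolutely continuous initial data, a theorem of Bonnet and
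Rossi states that all velocities can be brought arbitrarily close to a
prescribed one by a bounded control acting, at each time, on an arbitrarily
small fraction of the crowd.

We give a short proof of this theorem. A weak force applied to the whole crowd
aligns it. We label the agents along the resulting motion, and replace the weak
force by a strong one, applied in a narrow window that rotates quickly through
the labels. An integration by parts and Gronwall's lemma show that the two
motions stay close, and this gives both sparsity and alignment.

The control is open-loop and is defined by one formula in every dimension. The
proof needs neither an iteration nor an estimate on the density of the crowd.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Flocks of birds, fleets of robots and groups exchanging opinions are often
modelled by agents that adjust their velocities to those of their neighbours
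(see e.g.\ \cite{CS}). When the interactions are weak, no common velocity need
emerge. One then asks whether an external force can impose one while touching
only a few agents at a time.

In a \emph{cooperative system} of $N$ agents in $\R^d$, positions and velocities
obey
\[
\dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j=1}^N\psi(x_j-x_i,v_j-v_i).
\]
Throughout the article, the interaction $\psi:\R^{2d}\to\R^d$ satisfies
\begin{equation}\label{eq:psi}
\psi(x,v)=\xi(x,v)\,v\ \text{ with }\ \xi\ge0,
\qquad \psi\text{ is $L$-Lipschitz}.
\end{equation}
We write $z=(x,v)\in\R^{2d}$. In the \emph{kinetic} description, which
corresponds to $N\to\infty$, the crowd is an element $\mu(t)$ of the set $\Pc$
of compactly supported probability measures. Those that have a density form the
subset $\Pac$. Under an external force $u$, the crowd evolves by
\begin{equation}\label{eq:pde}
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big((\Psi[\mu]+u)\,\mu\big)=0,
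\qquad
\Psi[\mu](z)=\int\psi(z'-z)\dd\mu(z').
\end{equation}
As usual, solutions are weakly continuous curves, with supports bounded on
bounded time intervals, that satisfy \eqref{eq:pde} in the sense of
distributions.

\begin{Def}
A \emph{control} is a bounded Borel map $u:[0,\infty)\times\R^{2d}\to\R^d$ such
that $u(t,\cdot)$ is Lipschitz, uniformly in $t$. Its \emph{control set} is
$\omega(t)=\supp u(t,\cdot)$, so that $u=\chi_{\omega}u$.
\end{Def}

Given $c>0$, two requirements are placed on the control.

\medskip
\noindent$\diamond$ \textbf{Sparsity}
\begin{equation}\label{eq:sparse}
\mu(t)(\omega(t))\le c\qquad\text{for all }t\ge0.
\end{equation}
$\diamond$ \textbf{Bounded amplitude}
\begin{equation}\label{eq:bounded}
|u(t,z)|\le1\qquad\text{for all }t\ge0,\ z\in\R^{2d}.
\end{equation}

\begin{Def}
A solution is \emph{$\epsilon$-aligned around $v^*$ from time $T$} if
$|v-v^*|<\epsilon$ for all $t\ge T$ and all $(x,v)\in\supp\mu(t)$.
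\end{Def}

We prove the following result. Its first assertion is Theorem~1 of \cite{BR},
and the second comes out of the same argument.

\begin{thm}\label{thm:main}
Assume \eqref{eq:psi}. Let $d\ge1$, $\mu^0\in\Pac$, $c>0$, $v^*\in\R^d$ and
$\epsilon>0$. There are a time $T$ and a control $u$ satisfying
\eqref{eq:sparse} and \eqref{eq:bounded} for which the solution
$\mu\in C([0,\infty),\Pac)$ of \eqref{eq:pde} with $\mu(0)=\mu^0$ is
$\epsilon$-aligned around $v^*$ from time $T$.

If $c\le1$, one can take any $T>0$ such that
\begin{equation}\label{eq:time}
cT>R_0-\epsilon,\qquad\text{where }\ R_0=\max_{(x,v)\in\supp\mu^0}|v-v^*|.
\end{equation}
\end{thm}

The proof of \cite{BR} builds on \cite{PRT15,PRT16}. It cuts the current crowd
into slices of equal mass, brakes each slice in turn for a short time, and
starts again. The admissible time step shrinks as the crowd concentrates, and a
greedy sparse strategy can indeed create a Dirac mass in finite time (see
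\citealp[Section~3]{CPRT}). Termination is therefore obtained by contradiction,
from coupled estimates on the time steps, the cut-off parameters and the
$L^\infty$ norm of the density. That argument is written for $d=1$, with a
reference to \cite{PRT15} for $d>1$, and it uses an $L^\infty$ bound on the
initial density.

Here the crowd is ordered only once, at time $0$, and the order is carried along
a reference flow fixed in advance. The mass of a set of labels is constant along
this flow, however concentrated the crowd becomes. This removes the iteration,
the termination argument, the density estimate and the reduction to one
dimension.

Section~\ref{sec:kinetic} recalls the characteristics of \eqref{eq:pde} and
proves a maximum principle for the velocities. The control is built in
Section~\ref{sec:step}, and Section~\ref{sec:end} checks that it has the
required properties.

\section{Kinetic cooperative systems}
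\label{sec:kinetic}

\subsection{Characteristics of the non-local transport equation}

Fix $\mu^0\in\Pc$, put $K=\supp\mu^0$, and let $\|\cdot\|$ be the supremum norm
on $K$. For a continuous map $Z=(X,V):K\to\R^{2d}$, set
\[
G[Z](z)=\Big(V(z),\ \int_K\psi\big(Z(z')-Z(z)\big)\dd\mu^0(z')\Big).
\]
By \eqref{eq:psi}, the operator $G$ is $(1+2L)$-Lipschitz for $\|\cdot\|$. We
write $Z\#\mu^0$ for the measure $A\mapsto\mu^0(Z^{-1}(A))$. The next statement
is the classical Cauchy--Lipschitz theory of mean-field equations (see e.g.\
\citealp{Dob}; \citealp[Section~2]{PRT15}).

\begin{prop}\label{prop:flow}
For every control $u$, equation \eqref{eq:pde} has a unique solution with
$\mu(0)=\mu^0$. It is given by $\mu(t)=Z_t\#\mu^0$, where $Z_t=(X_t,V_t)$ is the
flow on $\R^{2d}$ of the field $(v,\Psi[\mu(t)]+u(t,\cdot))$. On $K$, this flow
satisfies
\begin{equation}\label{eq:char}
Z_t=\mathrm{id}+\int_0^t\Big(G[Z_s]+\big(0,u(s,Z_s)\big)\Big)\dd s .
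\end{equation}
The maps $Z_t(z)$ and $Z_t^{-1}(z)$ are continuous in $(t,z)$, and Lipschitz in
$z$ uniformly on bounded time intervals. In particular $\supp\mu(t)=Z_t(K)$, and
$\mu(t)$ has a density if $\mu^0$ has one.
\end{prop}

Indeed, Picard iteration gives a unique continuous solution of \eqref{eq:char}.
A linear continuity equation with a uniformly Lipschitz field is uniquely solved
by pushing forward along the flow \cite[Section~8.1]{AGS}, so \eqref{eq:pde} and
\eqref{eq:char} are equivalent. The inverse $Z_t^{-1}$ is the backward flow of
the same field.

\subsection{Invariance and contraction of the velocity support}

Given $v^*\in\R^d$ and $r>0$, define
\begin{equation}\label{eq:g}
R(t)=\max_{z\in K}|V_t(z)-v^*|,
\qquad
g(v)=\frac{v^*-v}{\max\{|v^*-v|,\,r\}}.
\end{equation}
The vector $g(v)$ is the projection of $(v^*-v)/r$ onto the closed unit ball.
Hence $|g|\le1$ and $g$ is $(1/r)$-Lipschitz. The following maximum principle is
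of a kind familiar for the Cucker--Smale model (see e.g.\ \cite{CFRT}).

\begin{prop}\label{prop:max}
Let $a\ge0$ and $s\ge0$. If $u(t,x,v)=a\,g(v)$ for all $t\ge s$, then
\[
R(t)\le\max\{r,\ R(s)-a(t-s)\}\qquad\text{for all }t\ge s.
\]
\end{prop}

\begin{proof}
By \eqref{eq:char}, $R$ is locally Lipschitz. Let $t>s$ be a time at which $R$
is differentiable and $R(t)>r$. Pick $z\in K$ attaining the maximum in
\eqref{eq:g}, and set $e=(V_t(z)-v^*)/R(t)$. The function
$\tau\mapsto e\cdot(V_\tau(z)-v^*)$ is $C^1$ near $t$, lies below $R$ and equals
$R$ at $t$. The two derivatives at $t$ therefore agree. Since $g(V_t(z))=-e$,
this gives
\[
\dot R(t)=\int_K e\cdot\psi\big(Z_t(z')-Z_t(z)\big)\dd\mu^0(z')-a\le-a .
\]
The inequality holds because $\xi\ge0$ and $e\cdot(V_t(z')-V_t(z))\le0$ for all
$z'\in K$. Thus $\max\{R,r\}$ is nonincreasing on $[s,\infty)$. For any $t\ge s$
with $R(t)>r$, we then have $R>r$ on $[s,t]$, and we integrate $\dot R\le-a$
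over this interval.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We keep from \cite{PRT15} and \cite{BR} the idea of visiting portions of equal
mass in turn. We combine it with the classical principle that a rapidly
oscillating force acts like its mean (see e.g.\ \cite{SVM}). For continuity
equations, this principle underlies the approximation theorem of \cite{EGBO} and
the relaxation theorem of \cite{BF}. The form that we need, which is uniform
over the agents, is proved directly in Lemma~\ref{lem:avg}.

Decreasing $c$ only strengthens \eqref{eq:sparse}, so we assume $c\le1$. Fix
$T>0$ as in \eqref{eq:time}. Since $R_0-cT<\epsilon$, we can choose
$\theta\in(0,c)$ and $r\in(0,\epsilon)$ with $R_0-\theta T\le r$. We use this
$r$ in \eqref{eq:g}, and we put $\delta=(c-\theta)/5$.

\subsection{Fundamental step: a rotating window}
\label{sec:step}

The control is made of three ingredients.

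\medskip
\noindent(1) \textbf{The reference flow.} Let $\bar Z_t=(\bar X_t,\bar V_t)$ be
the flow given by Proposition~\ref{prop:flow} for the control $\theta g(v)$,
which acts on the whole crowd. By Proposition~\ref{prop:max},
\begin{equation}\label{eq:ref}
\|\bar V_T-v^*\|\le r .
\end{equation}

\noindent(2) \textbf{The labels.} Rank the agents by their first coordinate at
time $0$, that is, set
\[
F(z)=\mu^0\big(\{z':z'_1\le z_1\}\big).
\]
Hyperplanes are $\mu^0$-negligible, so $F$ is continuous and $F\#\mu^0$ is the
Lebesgue measure on $[0,1]$. Mollifying $F$ gives a Lipschitz function
$\sigma:\R^{2d}\to\R$ with $\|\sigma-F\|\le\delta$. Define
$\sigma_t=\sigma\circ\bar Z_t^{-1}$, so that
\begin{equation}\label{eq:label}
\sigma_t(\bar Z_t(z))=\sigma(z).
\end{equation}
The functions $\sigma_t$, $0\le t\le T$, have a common Lipschitz constant
$\ell>0$.

\medskip
\noindent(3) \textbf{The window.} Let
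$\varphi(s)=\frac1\delta\int_0^\delta\chi_{[0,\theta]+\Z}(s-s')\dd s'$. This
function is $1$-periodic and $(1/\delta)$-Lipschitz. It takes values in $[0,1]$,
has mean $\theta$, and vanishes outside $[0,\theta+\delta]+\Z$.

\medskip
For a frequency $n\ge1$, we define the control by
\begin{equation}\label{eq:control}
\boxed{\ u^n(t,x,v)=\varphi\big(\sigma_t(x,v)-nt\big)\,g(v)\ \text{ for }t<T,
\qquad u^n(t,x,v)=0\ \text{ for }t\ge T.\ }
\end{equation}
It satisfies \eqref{eq:bounded}, and $u^n(t,\cdot)$ is Lipschitz with the
constant $\Lambda=\ell/\delta+1/r$, \emph{which does not depend on $n$}. Let
$Z^n_t$ be the corresponding flow.

\begin{lem}\label{lem:avg}
There is a constant $C$ such that $\|Z^n_t-\bar Z_t\|\le C/n$ for all $n\ge1$
and $t\in[0,T]$.
\end{lem}

\begin{proof}
Fix $z\in K$ and compare the two controls along the reference trajectory. By
\eqref{eq:label},
\[
E_t(z):=\int_0^t\Big(u^n(s,\bar Z_s(z))-\theta g(\bar V_s(z))\Big)\dd s
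=\int_0^t\big(\varphi(\sigma(z)-ns)-\theta\big)\,g(\bar V_s(z))\dd s .
\]
The first factor of the last integrand is bounded by $1$, has period $1/n$ and
has mean zero. Its primitive vanishing at $0$ is thus bounded by $1/n$. The
second factor is bounded by $1$ and, by \eqref{eq:char}, it is $M$-Lipschitz in
$s\in[0,T]$ for some $M$ independent of $z\in K$ and of $n$. An integration by
parts gives $\|E_t\|\le(1+MT)/n$.

Now subtract the equations \eqref{eq:char} for $Z^n$ and $\bar Z$:
\[
Z^n_t-\bar Z_t=(0,E_t)+\int_0^t\Big(G[Z^n_s]-G[\bar Z_s]
+\big(0,\,u^n(s,Z^n_s)-u^n(s,\bar Z_s)\big)\Big)\dd s .
\]
It follows that
\[
\|Z^n_t-\bar Z_t\|\le\frac{1+MT}{n}
+(1+2L+\Lambda)\int_0^t\|Z^n_s-\bar Z_s\|\dd s,
\]
and Gronwall's lemma yields the claim with $C=(1+MT)e^{(1+2L+\Lambda)T}$.
\end{proof}

\subsection{End of the proof}
\label{sec:end}

Choose $n$ so large that $C/n<\min\{\delta/\ell,\ \epsilon-r\}$, and take
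$u=u^n$. By Proposition~\ref{prop:flow}, the solution $\mu(t)=Z^n_t\#\mu^0$
belongs to $C([0,\infty),\Pac)$. Two properties remain to be checked.

\medskip
\noindent$\diamond$ \textbf{Sparsity.} For $t\ge T$ the control set is empty.
For $t<T$ it is contained in the closed set where
$\sigma_t\in nt+[0,\theta+\delta]+\Z$. By \eqref{eq:label} and
Lemma~\ref{lem:avg}, every $z\in K$ satisfies
\[
|\sigma_t(Z^n_t(z))-F(z)|\le\ell\,|Z^n_t(z)-\bar Z_t(z)|+|\sigma(z)-F(z)|
\le2\delta .
\]
Hence $Z^n_t(z)\in\omega(t)$ forces $F(z)\in nt+[-2\delta,\theta+3\delta]+\Z$.
As $F$ is uniformly distributed on $[0,1]$ under $\mu^0$, we obtain
$\mu(t)(\omega(t))\le\theta+5\delta=c$.

\medskip
\noindent$\diamond$ \textbf{Alignment.} Let $R$ be the radius \eqref{eq:g} for
the flow $Z^n$. By \eqref{eq:ref} and Lemma~\ref{lem:avg},
$R(T)\le r+C/n<\epsilon$. Proposition~\ref{prop:max} with $a=0$ and $s=T$ then
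gives $R(t)\le\max\{r,R(T)\}<\epsilon$ for all $t\ge T$.

\medskip
This proves Theorem~\ref{thm:main}. \qed

\begin{rmk}[Singular data]
Theorem~\ref{thm:main} holds for every $\mu^0\in\Pc$ without atoms, the solution
then taking values in $\Pc$. Indeed, the construction works with $p\cdot z$ in
place of $z_1$, for any unit vector $p\in\R^{2d}$ such that all hyperplanes
orthogonal to $p$ are $\mu^0$-negligible. Almost every $p$ has this property,
since by Fubini's theorem the average over $p$ of
$(\mu^0\otimes\mu^0)(\{p\cdot z=p\cdot z'\})$ equals
$(\mu^0\otimes\mu^0)(\{z=z'\})=0$.
\end{rmk}

\begin{rmk}[The control time]
For $c\le1$ and $R_0>\epsilon$, the threshold $(R_0-\epsilon)/c$ in
\eqref{eq:time} is the smallest one that depends only on $R_0$, $\epsilon$ and
$c$. To see this, take $\psi=0$. By \eqref{eq:sparse} and \eqref{eq:bounded},
the mean velocity $m(t)=\int v\dd\mu(t)$ satisfies $|\dot m|\le c$. Alignment
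from time $T$ thus requires $cT>|m(0)-v^*|-\epsilon$, and $\mu^0$ can be chosen
with $|m(0)-v^*|$ arbitrarily close to $R_0$.
\end{rmk}

\begin{rmk}[Data used by the control]
The control \eqref{eq:control} is computed from $\mu^0$ and $\psi$, with no later
observation of the crowd. The algorithm of \cite{BR} observes the crowd at every
step, but uses $\psi$ only through $L$. That feature of their construction is
not part of the statement of their theorem, and we do not claim it for
\eqref{eq:control}.
\end{rmk}

\end{document}
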